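# A Local Reduction Method for Interior Elliptic Eigenvalues on Adaptive Meshes, with a Matching Conditional Lower Bound in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the $k$-th eigenpair of a diffusion operator discretized by linear elements on a bisection mesh with $N$ elements in $\mathbb R^d$. The coefficient may jump arbitrarily between the $N_0$ initial elements and vary by a bounded factor inside each of them. If the discrete eigenvalue is within a fixed factor of the exact one, our randomized algorithm computes the discrete eigenpair to relative accuracy $\varepsilon$ in
$$\widetilde O\big(N+(k+N_0)^{\omega(1-1/d)}\big)$$
exact arithmetic operations, where $\omega\in(2,3]$ is any admissible exponent for matrix multiplication. The hidden factor is a power of $\log(N/\varepsilon)$, and for $d\ge3$ also of the logarithm of the ratio of the mesh sizes. The bound involves neither spectral gaps nor the size of the jumps, and the initial mesh need not be fine. For $d=2$ the exponent is conditionally optimal: lowering it would give a prescribed singular value of a dense matrix faster than matrix multiplication.

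**Keywords:** PDE eigenvalue problems, interior eigenvalues, adaptive meshes, discontinuous coefficients, computational complexity

## 1 Introduction

Corners, cracks and material interfaces make eigenfunctions singular. Adaptive finite element methods resolve such functions with a quasi-optimal number of unknowns [12, 9], and the remaining task is to solve an algebraic eigenvalue problem on a strongly graded mesh. At the bottom of the spectrum, this should cost about as much as one source problem. This paper asks how far into the spectrum that remains true.

Guo, Liang and Xu [13] treat the first eigenpair in two dimensions by a Jacobi–Davidson method with a local multilevel preconditioner. One step costs $O(N)$. Their contraction bound involves $\min\{|\log h_{\min}|^2,\rho_{\max}\}$, and the initial mesh must be fine enough to separate the first eigenvalue from the second. Two-level Schwarz methods for clusters and for interior eigenvalues are given in [17, 18]. Multilevel methods for the first $k$ eigenpairs, such as [7, 27], carry $k$ vectors on the finest mesh. They therefore need at least $kN$ operations, and $k^2N$ with the usual orthogonalization.

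A second approach counts the eigenvalues below a shift by factorizing the shifted matrix. Nested dissection [19, 1] does this in $O(N^{\omega(1-1/d)})$ operations. Hierarchical factorizations [3, 15] are faster when certain ranks stay small, but these ranks grow with the frequency. A third approach reduces the problem by local computations, as in multilevel substructuring [4] and numerical upscaling [21]. The closest method of this kind is that of Hannukainen, Malinen and Ojalammi [14], who build local spaces for all Laplace eigenvalues in an interval.

We show that the costs of the mesh and of the index can be added rather than multiplied. After nearly linear work on the fine mesh, all eigenvalues below a threshold are represented, up to an exponentially small error, by one sparse pencil. Up to logarithms, its order is at most $N_0$ plus the number of eigenvalues predicted by Weyl's law. This has three consequences.

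- Fix the initial mesh, and suppose that the $k$-th discrete eigenvalue is within a fixed factor of the exact one. Then its eigenpair costs $\widetilde O(N)$ for all $k\le N^{2/3}$ in two dimensions and all $k\le N^{1/2}$ in three, already with classical matrix multiplication (Theorem 1).
- In the same range, the first $k$ eigenpairs cost $\widetilde O(kN)$, which is the size of the output up to logarithms. They come out nearly orthonormal without any orthogonalization.
- Shifted indefinite systems have a two-level iteration with contraction factor $1/2$, for every shift at relative distance at least $\varepsilon$ from the spectrum (Theorem 2).

We also show that the singular values of an arbitrary dense matrix can be read from the finite element spectrum of a nearly constant coefficient on a square (Theorem 3). This gives the conditional lower bound. It is in the spirit of [16], although the reduction is different. We know of no earlier proof of either bound.

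Several ingredients are borrowed. The cut-off argument is that of Målqvist and Peterseim [20]. Penalizing local moments instead of constraining them comes from Chung, Efendiev and Leung [10]. Positive definite systems are solved as in [25, 6], and eigenvalues are separated by a random perturbation as in [2]. What we add is a construction that is exponentially accurate for a whole spectral interval on any bisection mesh, and whose size does not depend on the jumps, even logarithmically.

Section 2 describes the model problem and Section 3 the method. Section 4 collects properties of the local subspaces. Section 5 proves the upper bounds and Section 6 the lower bound.

## 2 Model problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope. Let $\mathcal T_0$ be a conforming, shape-regular and quasi-uniform triangulation with $N_0$ elements and mesh size $h_0$. Cracks along faces of $\mathcal T_0$ may be included as further Dirichlet boundaries. Consider
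$$-\nabla\cdot(\rho\nabla u)=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
We write
$$a(u,v)=\int_\Omega\rho\nabla u\cdot\nabla v,\qquad b(u,v)=\int_\Omega uv,$$
with norms $\|\cdot\|_A$ and $\|\cdot\|_0$. A set in a subscript restricts the integral to that set. The eigenvalues are $\lambda_1\le\lambda_2\le\cdots$.

Let $\mathcal T_L$ be any conforming newest vertex bisection refinement of $\mathcal T_0$, with $N$ elements and smallest diameter $h_{\min}$. Its bisection forest is part of the input. We assume the usual matching condition on the labelling of $\mathcal T_0$ and use the following facts [5, 26].

- All descendants of $\mathcal T_0$ are uniformly shape regular.
- Every bisection partition has a smallest conforming refinement. It has at most $C$ times as many elements and is found in linear time.

The coefficient is constant on each element of $\mathcal T_L$ and satisfies
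$$\rho_K\le\rho\le\gamma\rho_K\quad\text{on each }K\in\mathcal T_0 .\tag{1}$$
Here $\gamma\geq 1$ is fixed and the numbers $\rho_K>0$ are arbitrary. Coefficients that are constant on the initial elements correspond to $\gamma=1$. We put $\rho_T=\rho_K$ for $T\subset K$, and $\rho_{\min}=\min_K\rho_K$.

Let $V_L\subset H_0^1(\Omega)$ be the linear finite element space on $\mathcal T_L$, with nodal basis $\{\phi_z\}$ and nodal interpolation $I_L$. Define $A_L:V_L\to V_L$ by $b(A_Lv,w)=a(v,w)$. Its eigenvalues are $\lambda_{1,L}\le\lambda_{2,L}\le\cdots$, and $\lambda_{i,L}\ge\lambda_i$.

We count arithmetic operations on real numbers, roots, comparisons and uniform random draws at unit cost. Let $\omega\in(2,3]$ be such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. Set
$$\beta=\omega\Big(1-\frac1d\Big),\qquad \Theta=\Big(\frac{h_0}{h_{\min}}\Big)^{d-2},\qquad \nu(\Lambda)=N_0+\sum_{K\in\mathcal T_0}|K|\Big(\frac{\Lambda}{\rho_K}\Big)^{d/2}.\tag{2}$$
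Note that $\Theta=1$ in the plane.

Constants $C,c>0$ depend only on $d$, $\gamma$, $\omega$ and the shape regularity and quasi-uniformity of $\mathcal T_0$. For a tolerance $0<\varepsilon\le\frac12$, the symbol $\widetilde O$ hides such a constant and a fixed power of $\log(N\nu\Theta/\varepsilon)$.

## 3 The local reduction method

For a threshold $\Lambda>0$, Definition 3.1 below produces functions $w_1,\dots,w_M\in V_L$, the map $Zx=\sum_ix_iw_i$, and a sparse symmetric pencil $(\mathsf A,\mathsf B)$. The matrix $\mathsf A$ is positive definite and $\mathsf B$ is positive semidefinite. We denote the eigenvalues of the pencil by $\theta_1\le\theta_2\le\cdots$, allowing the value $+\infty$. By Sylvester's law of inertia, the number of $\theta_i$ below $\sigma$ equals the number of negative pivots of $\mathsf A-\sigma\mathsf B$.

The accuracy is governed by one integer $q$. It is the smallest power of two with
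$$q\ge C_*\log\big(N\nu(\Lambda)\Theta/\varepsilon\big),\tag{3}$$
where $C_*$ is a sufficiently large constant. We put $\eta=2^{-q}$.

---

**Algorithm 1.** Eigenpairs with indices in a nonempty set $J\subset\{1,\dots,k\}$

**Step 1.** Start with $\Lambda=\rho_{\min}|\Omega|^{-2/d}$. Build the pencil. If it has fewer than $k$ eigenvalues below $\Lambda/2$, double $\Lambda$ and repeat.

**Step 2.** For each $i\in J$, locate $\theta_i$ in $[0,\Lambda/2]$ by $6q$ bisection steps, counting negative pivots. Let $\tilde\lambda_i$ be the last shift.

**Step 3.** For each $i\in J$, draw $g$ uniformly from $[-1,1]^M$ and solve $(\mathsf A-\tilde\lambda_i\mathsf B)x=g$. Return $\tilde u_i=Zx/(x^{\mathsf T}\mathsf Ax)^{1/2}$.

---

**Definition 3.1.** The reduced pencil for the threshold $\Lambda$

**Step 1 (coarse mesh).** Descend from $\mathcal T_0$ in the bisection forest. Stop at an element $T$ if $T\in\mathcal T_L$ or $\Lambda H_T^2\le\rho_T$, where $H_T=\operatorname{diam}T$. Let $\mathcal T_H$ be the smallest conforming refinement of this partition, with finite element space $V_H$ and nodal interpolation $I_H$. Then $\mathcal T_L$ refines $\mathcal T_H$, and
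$$\#\mathcal T_H\le C\nu(\Lambda),\qquad \Lambda H_T^2\le\rho_T\quad\text{for }T\in\mathcal T_H\setminus\mathcal T_L .\tag{4}$$
Let $\Omega_T$ be the union of the elements of $\mathcal T_H$ that share a vertex with $T$.

**Step 2 (cells and pinned nodes).** The members of the forest exactly $d\log_2q$ generations below some $T\in\mathcal T_H$ are called *cells*. The elements of $\mathcal T_L$ that lie in no cell are called *large*, and their non-Dirichlet vertices are called *pinned*. Let $V^\circ$ consist of the functions in $V_L$ that vanish at all pinned nodes, and $V_T^\circ\subset V^\circ$ of those supported in $\Omega_T$.

For a cell $\tau\subset T$, let $\bar v_\tau$ be the mean of $v$ on $\tau$. Put
$$\kappa_T=\rho_Tq^2H_T^{-2},\qquad s_\tau(u,v)=\kappa_T|\tau|\,\bar u_\tau\bar v_\tau,\qquad \hat a_\tau=a_\tau+s_\tau .$$
Functions in $V^\circ$ vanish on the large elements. On $V^\circ$ we therefore have $\hat a:=a+\sum_\tau s_\tau=\sum_\tau\hat a_\tau$.

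**Step 3 (local solves).** For $T\in\mathcal T_H\setminus\mathcal T_L$, let $\mathcal Y_T$ consist of the constant $1$, the $d$ coordinate functions centred at the barycentre of $T$, and the $\phi_z$ with $z\in T$ pinned. Let $\mathcal F_T$ consist of the functionals
$$a_T(g,\cdot),\quad b_T(g,\cdot)\quad(g\in\mathcal Y_T),\qquad v\mapsto\bar v_\tau\quad(\tau\subset T).$$
Define $G_Tf\in V_T^\circ$ by $\hat a(G_Tf,v)=f(v)$ for all $v\in V_T^\circ$. For each $f\in\mathcal F_T$ compute
$$w_{f,0}\approx G_Tf,\qquad w_{f,j}\approx\Lambda\,G_T\,b(w_{f,j-1},\cdot)\quad(1\le j<q),\tag{5}$$
each with relative error at most $\eta$ in the $\hat a$-norm.

**Step 4 (assembly).** Let $w_1,\dots,w_M$ be the nodal basis functions of $V_H$, the $\phi_z$ with $z$ pinned, and the nonzero $w_{f,j}$. Rescale them so that $\Lambda\|w_i\|_0^2=1$. Draw a diagonal matrix $\mathsf D$ with independent entries uniform in $[\eta,2\eta]$, and set
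$$\mathsf A=\big(a(w_i,w_j)\big)+\mathsf D,\qquad \mathsf B=\big(b(w_i,w_j)\big).$$

---

The $w_i$ need not be linearly independent. Each $T\in\mathcal T_H$ contains at most $q^d$ cells and large elements. Hence the $w_i$ can be divided into groups indexed by $T\in\mathcal T_H$, each with at most $Cq^{d+1}$ members, all supported in $\Omega_T$.

## 4 Preliminaries on the local subspaces

We write $\|\cdot\|_{\hat a}$ for the norm of $\hat a$ on $V^\circ$ and $\|\cdot\|_*$ for its dual norm. The first lemma relates $\nu$ to the index of an eigenvalue.

**Lemma 1.** *For all $k\le\dim V_L$ and $\Lambda>0$,*
$$\nu(\lambda_{k,L})\le C(N_0+k)\Big(\frac{\lambda_{k,L}}{\lambda_k}\Big)^{d/2},\qquad \frac{\Lambda}{\lambda_1}\le C\big(N_0\nu(\Lambda)\big)^{2/d}.$$

*Proof.* Each $K\in\mathcal T_0$ contains a cube of side $c|K|^{1/d}$. Divide it into $j^d$ equal cubes. Their first Dirichlet Laplace eigenfunctions have disjoint supports and Rayleigh quotients at most $C\rho_Kj^2|K|^{-2/d}$. Let $j_K\ge0$ be the largest $j$ for which this bound is below $\lambda_k$.

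The min-max principle gives $\sum_Kj_K^d<k$, and maximality gives $|K|(\lambda_k/\rho_K)^{d/2}\le C(j_K+1)^d$. Thus $\nu(\lambda_k)\le C(N_0+k)$. The first inequality follows because $\nu(t\Lambda)\le t^{d/2}\nu(\Lambda)$ for $t\ge1$.

The Faber–Krahn inequality gives $\lambda_1\ge c\rho_{\min}|\Omega|^{-2/d}$. For $K$ with $\rho_K=\rho_{\min}$ we have $|K|(\Lambda/\rho_{\min})^{d/2}\le\nu(\Lambda)$ and $|\Omega|\le CN_0|K|$. This proves the second inequality. ∎

The next estimates hold on each cell separately, which is why the jumps do not enter.

**Lemma 2.** *For every cell $\tau\subset T$ and every $v\in V_L$,*
$$c\,\hat a_\tau(v,v)\le a_\tau(v,v)+\kappa_T\|v\|_{0,\tau}^2\le C\,\hat a_\tau(v,v),\qquad \Lambda\|v\|_{0,\tau}^2\le\tfrac12\hat a_\tau(v,v).\tag{6}$$
*If $0\le\chi\le1$ and $|\nabla\chi|\le Cq/H_T$ on $\tau$, then*
$$\hat a_\tau\big(I_L(\chi v),I_L(\chi v)\big)\le C\,\hat a_\tau(v,v).\tag{7}$$

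*Proof.* We have $\operatorname{diam}\tau\le CH_T/q$. The Poincaré inequality on $\tau$ gives
$$|\tau|\bar v_\tau^2\le\|v\|_{0,\tau}^2\le|\tau|\bar v_\tau^2+CH_T^2q^{-2}\|\nabla v\|_{0,\tau}^2,$$
which proves the equivalence in (6). By (4), $\Lambda\le q^{-2}\kappa_T$, so the last inequality in (6) holds when $C_*$ is large.

On each element $e\in\mathcal T_L$, comparison of nodal values gives
$$\|I_L(\chi v)\|_{0,e}\le C\|v\|_{0,e},\qquad \|\nabla I_L(\chi v)\|_{0,e}\le C\big(\|\nabla v\|_{0,e}+\|\nabla\chi\|_{\infty,e}\|v\|_{0,e}\big).$$
Summing over $e\subset\tau$ and using (1) and (6) yields (7). ∎

We use the following theorem of Spielman and Teng [25]. Let $\mathsf S$ be symmetric, positive definite and weakly diagonally dominant, with $n$ nonzero entries. Then $\mathsf S^{-1}g$ can be approximated to any fixed relative error in the $\mathsf S$-norm in $O(n\log^C(2n))$ operations, with success probability at least $\frac12$.

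**Lemma 3.** *A linear system with the form $\hat a$ on $V_T^\circ$, or with the form $a$ on $V_L$, can be solved to relative energy error $\eta$ in $\widetilde O(n)$ operations, with failure probability at most $Cq\eta$. Here $n$ is the number of fine elements in $\Omega_T$ or in $\Omega$, respectively.*

*Proof.* As in [6], on each fine element $e$ the form $a_e(v,v)$ is equivalent to $\rho|_e\,|e|^{1-2/d}\sum(v(z)-v(z'))^2$, summed over the edges of $e$. Similarly, $\|v\|_{0,e}^2$ is equivalent to $|e|\sum_{z\in e}v(z)^2$. By (6), both forms are therefore uniformly equivalent to explicit diagonally dominant matrices $\mathsf S$. Both forms can be applied in $O(n)$ operations.

Damped Richardson iteration preconditioned by $\mathsf S$ contracts by a fixed factor. This remains true if $\mathsf S^{-1}$ is applied with a small fixed relative error, so $Cq$ steps suffice. In each step, run the solver of [25] independently $q$ times and keep the output with the least value of $\frac12x^{\mathsf T}\mathsf Sx-g^{\mathsf T}x$. That output has the least error, so the step fails with probability at most $2^{-q}$. ∎

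The next lemma shows that the same local functions serve every $\lambda\le\Lambda$.

**Lemma 4 (Localization).** *Let $0\le\lambda\le\Lambda$ and $f\in\mathcal F_T$. Let $w\in V^\circ$ solve $(\hat a-\lambda b)(w,v)=f(v)$ for all $v\in V^\circ$. Then the functions in (5) satisfy $\|w_{f,j}\|_{\hat a}\le2\|f\|_*$ and*
$$\Big\|w-\sum_{j<q}(\lambda/\Lambda)^jw_{f,j}\Big\|_{\hat a}\le Ce^{-cq}\|f\|_* .$$

*Proof.* By (6), $\frac12\hat a_\tau\le\hat a_\tau-\lambda b_\tau\le\hat a_\tau$ on every cell. Hence $w$ exists and $\|w\|_{\hat a}\le2\|f\|_*$.

Let $\psi$ be the continuous piecewise linear function on $\mathcal T_H$ that equals $0$ at the vertices of $T$ and $1$ at all other vertices. It vanishes on $T$ and equals $1$ outside $\Omega_T$. Its oscillation on every cell is at most $\delta=C_1/q$, for a constant $C_1\ge1$. For $t\ge0$ define
$$\chi_t=\min\{1,(\psi-t)_+/\delta\},\qquad v_t=I_L(\chi_tw)\in V^\circ,\qquad E(t)=\sum_{\tau:\ \max_\tau\psi>t}\hat a_\tau(w,w).$$

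Since $v_t=0$ on $T$, we have $f(v_t)=0$. Moreover, $v_t=w$ on cells with $\max_\tau\psi>t+2\delta$, and $v_t=0$ on cells with $\max_\tau\psi\le t$. Testing the equation with $v_t$ and applying (7) on the remaining cells gives
$$\tfrac12E(t+2\delta)\le C\big(E(t)-E(t+2\delta)\big).$$
Thus $E$ decreases by a fixed factor in each step of length $2\delta$, and $E(1-\delta)\le Ce^{-cq}\|f\|_*^2$.

Let $w_T$ be the Galerkin approximation of $w$ in $V_T^\circ$ for the form $\hat a-\lambda b$. Since $w-v_{1-\delta}\in V_T^\circ$, Céa's lemma and (7) give
$$\|w-w_T\|_{\hat a}\le\sqrt2\,\|v_{1-\delta}\|_{\hat a}\le Ce^{-cq}\|f\|_* .$$

The operator $R_Tv=\Lambda G_Tb(v,\cdot)$ has norm at most $\frac12$ by (6). Hence
$$w_T=\sum_{j\ge0}(\lambda/\Lambda)^jR_T^jG_Tf,$$
and the terms with $j\ge q$ contribute at most $2\eta\|f\|_*$. The errors $e_j=\|w_{f,j}-R_T^jG_Tf\|_{\hat a}$ satisfy
$$e_0\le\eta\|f\|_*,\qquad e_{j+1}\le\tfrac12e_j+\tfrac\eta2\big(\|f\|_*+e_j\big).$$
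By induction $e_j\le2\eta\|f\|_*$, and both assertions follow. ∎

Call $T,T'\in\mathcal T_H$ *adjacent* if $\Omega_T\cap\Omega_{T'}\ne\emptyset$. This graph has bounded degree, and the reduced matrices couple only equal or adjacent groups. The following is a version of the geometric separator argument of [24].

**Lemma 5 (Separators).** *Every set $U\subset\mathcal T_H$ of $n\ge3$ elements can be split in $O(n\log n)$ operations into $U_1$, $U_2$ and $\Sigma$, such that no element of $U_1$ is adjacent to one of $U_2$, and*
$$|\Sigma|\le Cn^{1-1/d},\qquad |U_1|,|U_2|\le\big(1-\tfrac1{4d}\big)n .$$

*Proof.* Put $j=\lceil n/(4d)\rceil$. Let $l_i$ and $r_i$ be the $j$-th smallest and $j$-th largest $i$-th coordinates of the barycentres. The box $\prod_i[l_i,r_i]$ contains more than $n/2$ barycentres, so its longest side has length $r>0$. Halve the box across that side, and let $B$ be a half containing at least $n/4$ barycentres. At least $j$ barycentres have distance at least $r/2$ from $B$ in the maximum norm.

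The distance to $B$ maps $\Omega_T$ onto an interval $I_T$ of length at most $CH_T$, which can be computed in $O(1)$ operations. For $t\in(0,r/2)$, put $T$ into $\Sigma$, $U_1$ or $U_2$ according as $I_T$ contains $t$, lies below $t$ or lies above $t$. All assertions except the bound on $|\Sigma|$ then hold.

Only patches that meet a fixed cube of side $2r$ can contribute to $\Sigma$. If such a patch has $H_T>r$, it contains an element that fills a volume at least $cr^d$ of the concentric cube of side $4r$. There are therefore at most $C$ such patches.

The other contributing elements lie in a cube of side $Cr$, so $\sum H_T^d\le Cr^d$ for them. By Hölder's inequality, the mean of $|\Sigma|$ over $t$ is at most
$$C+C\sum H_T/r\le Cn^{1-1/d}.$$
The best $t$ is found by sorting the endpoints of the intervals. ∎

## 5 The main results

**Theorem 1.** *Assume (1). Let $1\le k\le\dim V_L$ and $\nu=\nu(\lambda_{k,L})$. With probability at least $1-\varepsilon$, the output of Algorithm 1 satisfies, for all $i,j\in J$,*
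$$|\tilde\lambda_i-\lambda_{i,L}|\le\varepsilon\lambda_{i,L},\qquad \|\tilde u_i-\tilde\lambda_iA_L^{-1}\tilde u_i\|_A\le\varepsilon,\qquad |a(\tilde u_i,\tilde u_j)-\delta_{ij}|\le\varepsilon,$$
*and the number of operations is*
$$\widetilde O\big(N+|J|\,\nu^\beta\big)\ \text{ for the eigenvalues},\qquad \widetilde O\big(|J|(N+\nu^\beta)\big)\ \text{ for the eigenpairs}.$$
*In particular, if $\lambda_{k,L}/\lambda_k$ is bounded by a fixed constant, the $k$-th eigenpair costs $\widetilde O\big(N+(k+N_0)^\beta\big)$.*

The pencil also gives a coarse correction, of the type used in [28], for the shifted operator that occurs in Jacobi–Davidson methods. For $r\in V_L$ define
$$B_\sigma r=t+\sigma Z(\mathsf A-\sigma\mathsf B)^{-1}\big(b(t,w_i)\big)_{i=1}^M,\qquad t=A_L^{-1}r .$$

**Theorem 2.** *Assume (1). Let $\sigma>0$ satisfy $|\lambda_{i,L}-\sigma|\ge\varepsilon\lambda_{i,L}$ for all $i$, and build the pencil with $\Lambda=4\sigma$. With probability at least $1-\varepsilon$,*
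$$\|I-B_\sigma(A_L-\sigma I)\|_A\le\tfrac12,$$
*and a system $(A_L-\sigma I)v=r$ is solved to relative energy error $\varepsilon$ in $\widetilde O(N+\nu(\sigma)^\beta)$ operations.*

**Remark 1.** For $d=2$ the bounds contain neither $h_{\min}$ nor the number of levels, which may be comparable to $N$. The accuracy of eigenfunctions is measured by the residual because no gap is assumed. The operation counts refer to exact arithmetic and carry large powers of the logarithm. For a well separated first eigenvalue and moderate jumps, the bound of [13] is the better one.

Before the proofs we fix some notation. The letter $P$ denotes any quantity bounded by $C(qN\nu(\Lambda)\Theta/\varepsilon)^C$. Thus $M\le P$, and $\Lambda/\lambda_1\le P$ by Lemma 1. A quantity is *negligible* if it is at most $Pe^{-cq}$. Finitely many such bounds occur below. By (3), a large $C_*$ makes all of them smaller than any prescribed multiple of $\varepsilon/\nu(\Lambda)$.

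Give $V_L$ the inner product $a$, and $\mathbb R^M$ the inner product $x^{\mathsf T}\mathsf Ay$. Then $\|Z\|\le1$. Let $Z^*$ be the adjoint of $Z$, and put
$$S=A_L^{-1},\qquad \Pi=ZZ^*.$$
We have $0\le\Pi\le I$ and $Z^*SZ=\mathsf A^{-1}\mathsf B$. Let $Q$ be the orthogonal projector onto the span of the discrete eigenfunctions with eigenvalues at most $\Lambda$, and let $Q^\perp=I-Q$. Then $\|S\|\le1/\lambda_1$ and $\|SQ^\perp\|\le1/\Lambda$.

The theorems rest on two statements, which are verified in Sections 5.1 and 5.2.

**(A1)** Outside an event of negligible probability, $\zeta:=\|(I-\Pi)Q\|$ is negligible.

**(A2)** Building the pencil, applying $Z$, and evaluating $(b(t,w_i))_i$ each cost $\widetilde O(N)$. For every fixed $\sigma$, the matrix $\mathsf A-\sigma\mathsf B$ almost surely has a triangular factorization with nonzero pivots. Computing it and solving with it cost $\widetilde O(\nu(\Lambda)^\beta)$.

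**Proof of Theorem 1.** All shifts used are dyadic rational multiples of $\Lambda$, so almost surely no factorization breaks down.

*Eigenvalues.* The nonzero eigenvalues $1/\theta_i$ of $Z^*SZ$ are those of $S^{1/2}\Pi S^{1/2}$. This operator is at most $S$, and its quadratic form on the range of $Q$ is at least that of $(1-\zeta)S$. The min-max principle gives
$$\lambda_{i,L}\le\theta_i\ \text{ always},\qquad \theta_i\le\frac{\lambda_{i,L}}{1-\zeta}\ \text{ if }\lambda_{i,L}\le\Lambda.\tag{8}$$
Hence Step 1 stops no later than the first round with $\Lambda\ge4\lambda_{k,L}$. When it stops, $\lambda_{k,L}<\Lambda/2$ and $\nu(\Lambda)\le C\nu$.

In round $j$ we have $\nu(\Lambda)\ge N_0+c2^j/N_0$. So there are $O(\log(2\nu))$ rounds, and the sum of $1/\nu(\Lambda)$ over all rounds is bounded. Negligible failure probabilities may therefore be added over the rounds.

Step 2 gives $|\tilde\lambda_i-\theta_i|\le\eta^6\Lambda$. With (8), this proves the first estimate. The operation counts follow from (A2).

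*Exact eigenvectors of the pencil.* Let $x_1,\dots,x_M$ be $\mathsf A$-orthonormal eigenvectors, and put $v_i=Zx_i$. For $i\le k$ we have $\theta_i<\Lambda/2$, $\|v_i\|_A\le1$ and $v_i=\theta_i\Pi Sv_i$. Since $\|Q^\perp\Pi Q\|\le\zeta$,
$$\|Q^\perp v_i\|_A\le\zeta\theta_i/\lambda_1+\tfrac12\|Q^\perp v_i\|_A .$$
The residual $r_i=\theta_iSv_i-v_i=\theta_i(I-\Pi)Sv_i$ therefore satisfies
$$\|r_i\|_A\le\zeta\theta_i/\lambda_1+\tfrac12\|Q^\perp v_i\|_A\le2\zeta\theta_i/\lambda_1,$$
which is negligible.

From $x_i=Z^*(v_i+r_i)$ we get $\|v_i\|_A\ge1-\|r_i\|_A$. Hence $x_i^{\mathsf T}\mathsf Dx_i=1-\|v_i\|_A^2$ is negligible. By the Cauchy–Schwarz inequality, so is
$$|a(v_i,v_j)-\delta_{ij}|=|x_i^{\mathsf T}\mathsf Dx_j|\qquad(i,j\le k).$$
It remains to show that Step 3 returns $\pm v_i$ up to a negligible error.

*Separation of the $\theta_i$.* We use Minami's estimate [23], in the form given in [11]. Add to any fixed symmetric matrix of order $M$ a diagonal matrix with independent entries whose densities are at most $1/\eta$. Then an interval $I$ contains two or more eigenvalues with probability at most $C(M|I|/\eta)^2$.

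Suppose that two of the $\theta_j$ in $[0,\Lambda]$ differ by at most $\eta^3\Lambda$. Then some $\sigma\in\eta^3\Lambda\mathbb Z\cap[0,\Lambda]$ is within $2\eta^3\Lambda$ of both. The Euclidean norm of $\mathsf B$ is at most $\operatorname{tr}\mathsf B=M/\Lambda$. On the span of the two eigenvectors, which are $\mathsf B$-orthogonal, this gives
$$|(\mathsf A-\sigma\mathsf B)x|\le2\eta^3M|x| .$$
So $\mathsf A-\sigma\mathsf B$ has two eigenvalues in $[-2\eta^3M,2\eta^3M]$. Summing Minami's bound over the at most $\eta^{-3}+1$ values of $\sigma$ shows that this has probability at most $CM^4\eta$. We exclude this event. Then
$$|1-\tilde\lambda_i/\theta_i|\le P\eta^6,\qquad |1-\tilde\lambda_i/\theta_j|\ge\eta^3/2\quad(j\ne i).\tag{9}$$

*The computed vectors.* The solution in Step 3 is
$$x=\sum_j\frac{g^{\mathsf T}x_j}{1-\tilde\lambda_i/\theta_j}\,x_j,\qquad\text{where}\quad \sum_j(g^{\mathsf T}x_j)^2=g^{\mathsf T}\mathsf A^{-1}g\le M/\eta .$$
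Since $x_i^{\mathsf T}\mathsf Bx_i\ge1/\Lambda$, we have $|x_i|^2\ge1/M$, so some entry of $x_i$ has modulus at least $1/M$. Conditioning on the other entries of $g$ shows that $|g^{\mathsf T}x_i|\ge\eta$, except with probability at most $M\eta$.

By (9), the tangent of the $\mathsf A$-angle between $x$ and the line through $x_i$ is then at most $P\eta^{3/2}$. A union bound over the at most $M$ indices in $J$ completes the proof. ∎

**Proof of Theorem 2.** The operator $\Pi_0=Q+Q^\perp\Pi Q^\perp$ commutes with $Q$ and satisfies $\|\Pi-\Pi_0\|\le2\zeta$. The inverse $R_0=(I-\sigma\Pi_0S)^{-1}$ has norm at most $1/\varepsilon$ on the range of $Q$, and at most $4/3$ on the range of $Q^\perp$. The operator
$$I-R_0(I-\sigma S)=\sigma R_0(I-\Pi_0)S$$
vanishes on the first range and has norm at most $\frac43\cdot\frac14=\frac13$ on the second.

By (A1) and a Neumann series, $R=(I-\sigma\Pi S)^{-1}$ exists and $\|R-R_0\|$ is negligible. The identity
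$$R=I+\sigma Z(I-\sigma Z^*SZ)^{-1}Z^*S$$
shows that $B_\sigma=RS$. Thus $\|I-B_\sigma(A_L-\sigma I)\|_A$ is at most $\frac13$ plus a negligible term.

Computing $t$ by Lemma 3 adds at most $\eta\|R\|\,\|I-\sigma S\|$ to the contraction factor, which is also negligible. Hence $O(\log(1/\varepsilon))$ iterations suffice, and (A2) gives the cost. ∎

### 5.1 The verification of (A1)

By Lemma 3, all solves in (5) succeed outside an event of negligible probability. Assume that they do.

**Lemma 6.** *Let $A_Lu=\lambda u$ with $\lambda\le\Lambda$ and $\|u\|_A=1$. There is $x\in\mathbb R^M$ with $|x|\le P$ and $\|u-Zx\|_A\le Pe^{-cq}$.*

*Proof.* Split $u=y+u^\circ$, where
$$y=I_Hu+\sum_{z\text{ pinned}}(u-I_Hu)(z)\,\phi_z,\qquad u^\circ\in V^\circ .$$
Let $O_T$ be the oscillation of $u$ on $T\in\mathcal T_H$. Any two fine nodes of $T$ are joined within $T$ by a simple path of at most $CN$ edges. Along an edge of a fine element $e$, the squared difference of $u$ is at most $Ch_{\min}^{2-d}\|\nabla u\|_{0,e}^2$. The Cauchy–Schwarz inequality gives
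$$\rho_TH_T^{d-2}O_T^2\le CN\Theta .\tag{10}$$

On $T$, both $|u-I_Hu|$ and $|u^\circ|$ are at most $O_T$, and both vanish if $T\in\mathcal T_L$. By (4), (10) and $\Lambda\|u\|_0^2\le\Lambda/\lambda_1$,
$$\Lambda\|u-I_Hu\|_0^2+\Lambda\|I_Hu\|_0^2\le P .\tag{11}$$
Nodal bases are stable in $L^2$, and the $w_i$ are normalized by $\Lambda\|w_i\|_0^2=1$. Hence $y=Zx'$ with $|x'|\le P$.

For $v\in V^\circ$, the eigenvalue equation reads
$$(\hat a-\lambda b)(u^\circ,v)=\sum_\tau s_\tau(u^\circ,v)+\sum_{T\in\mathcal T_H\setminus\mathcal T_L}\big(\lambda b_T(y,v)-a_T(y,v)\big).\tag{12}$$
On each such $T$, the definition of $y$ gives an expansion $y|_T=\sum_{g\in\mathcal Y_T}c_gg$. Its constant term is the mean of $I_Hu$ on $T$. Every other term satisfies
$$|c_gg|\le CO_T\ \text{ on }T,\qquad \|\nabla(c_gg)\|_{0,T}^2\le CH_T^{d-2}O_T^2 .$$
By (4), (10) and (11), all terms therefore satisfy
$$\|c_gg\|_{A,T}^2+\Lambda\|c_gg\|_{0,T}^2\le P.$$
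Also $s_\tau(u^\circ,u^\circ)\le\kappa_T|\tau|O_T^2\le P$ by (10).

In view of (6), the right-hand side of (12) is thus a sum of at most $P$ terms $\alpha_ff$, with $f\in\mathcal F_T$ and $|\alpha_f|\,\|f\|_*\le P$. Applying Lemma 4 to each term gives
$$\Big\|u^\circ-\sum_f\sum_{j<q}\alpha_f(\lambda/\Lambda)^jw_{f,j}\Big\|_A\le Pe^{-cq}.$$
After the rescaling of the $w_{f,j}$, each coefficient in this sum is at most
$$|\alpha_f|\sqrt\Lambda\,\|w_{f,j}\|_0\le2|\alpha_f|\,\|f\|_*\le P .$$
Adding $x'$ completes the proof. ∎

For $u$ and $x$ as in Lemma 6, we have $a(u,Zx)\ge1-Pe^{-cq}$ and
$$x^{\mathsf T}\mathsf Ax\le\|Zx\|_A^2+2\eta|x|^2\le1+Pe^{-cq}.$$
Hence $\|Z^*u\|^2\ge1-Pe^{-cq}$. Since $0\le\Pi\le I$,
$$\|(I-\Pi)u\|_A^2\le a\big((I-\Pi)u,u\big)=1-\|Z^*u\|^2\le Pe^{-cq}.$$
Summing over an orthonormal eigenbasis of the range of $Q$, which has at most $CN$ members, proves (A1).

### 5.2 The verification of (A2)

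The patches $\Omega_T$ have bounded overlap, and each carries at most $Cq^{d+1}$ functions. With Lemma 3, this gives all the $\widetilde O(N)$ bounds.

For fixed $\sigma$, every principal minor of $\mathsf A-\sigma\mathsf B$ is a nonzero polynomial in the entries of $\mathsf D$. Almost surely, therefore, elimination in any order meets no zero pivot.

We use nested dissection [19]. Apply Lemma 5 recursively, regarding a set with at most two elements as its own separator. This produces a tree of sets $U$ with separators $\Sigma_U$ and with $\ell=O(\log(2\nu(\Lambda)))$ levels. Eliminate the groups in $\Sigma_U$ after those in the two children of $U$.

The dense block needed at $U$ involves $\Sigma_U$ and the neighbours of $U$. These neighbours lie in the separators of the ancestors $U'$ of $U$. If $e(U,U')$ is the number of edges between $U$ and $\Sigma_{U'}$, the block contains at most
$$n_U=|\Sigma_U|+\sum_{U'}e(U,U')$$
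groups. Its assembly and partial factorization cost $\widetilde O(n_U^\omega)$ operations [8].

Sets on the same level are disjoint and the degree is bounded. For fixed $U'$, the sum of $e(U,U')$ over the sets $U$ on one level is therefore at most $C|\Sigma_{U'}|$. Consequently,
$$\sum_Un_U^\omega\le C\ell^{\omega}\sum_U|\Sigma_U|^\omega\le C\ell^{\omega}\sum_U|U|^\beta\le C\ell^{\omega+1}\nu(\Lambda)^\beta,$$
where the last step uses $\beta\ge1$ and (4). This proves (A2).

## 6 An example and the lower bound

For $d=2$, the second term in Theorem 1 is the cost of dense linear algebra of order $\sqrt k$. We now show that the eigenvalue problem contains a dense problem of that order.

**Example 1.** Let $X\in[-1,1]^{m\times m}$ have singular values $s_1\ge\dots\ge s_m$. After padding with zeros, we may assume that $n=2m$ is a power of two. Divide $\Omega=(0,1)^2$ into $n^2$ equal squares and cut each along both diagonals. This mesh is a uniform bisection refinement of an initial mesh with four triangles, and $N=4n^2$. For $0<t\le\frac13$, put
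$$\rho=1+tG_{ij}\ \text{ on the square }(i,j),\qquad G=\begin{pmatrix}X&-X\\-X&X\end{pmatrix}.$$
Then (1) holds with $N_0=4$ and $\gamma=2$.

**Theorem 3.** *In Example 1, for $t\le cn^{-4}$, $1\le j\le m$ and $k=n^2+1-j$,*
$$\Big|\frac{\lambda_{k,L}}{24n^2}-1-\frac{t\,s_j}{m}\Big|\le Ct^2n^4,\qquad \lambda_{k,L}\le C\lambda_k.\tag{13}$$
*Consequently, suppose that for some $\alpha\ge1$ an algorithm computes $\lambda_{k,L}$ on these instances to relative error $\varepsilon$ in $O\big((N+k^\alpha)\log^C(N/\varepsilon)\big)$ operations. Then any prescribed singular value of any $X\in[-1,1]^{m\times m}$ can be computed to absolute error $\varepsilon$ in $O\big(m^{2\alpha}\log^C(m/\varepsilon)\big)$ operations.*

*Proof.* Write $a=a_0+ta_1$, where $a_0$ has coefficient $1$, and put $\lambda^*=24n^2$. The nonzero entries of the nodal matrices are as follows.

| Entry | $a_0$ | $\lambda^*b$ |
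|---|---|---|
| centre, diagonal | $4$ | $4$ |
| corner, diagonal | $4$ | $8$ |
| centre and adjacent corner | $-1$ | $1$ |
| two adjacent corners | $0$ | $1$ |

Order the $n^2$ centres before the $(n-1)^2$ interior corners. The matrix of $a_0-\lambda^*b$ is then
$$\mathsf H=\begin{pmatrix}0&\mathsf F^{\mathsf T}\\ \mathsf F&\mathsf C\end{pmatrix},\qquad \mathsf F=-2\,\mathsf E\otimes\mathsf E,\qquad\|\mathsf C\|\le8,$$
where $(\mathsf Ex)_i=x_i+x_{i+1}$ for $1\le i<n$. The least eigenvalue of $\mathsf E\mathsf E^{\mathsf T}$ is $4\sin^2(\pi/(2n))\ge4/n^2$. Hence $\mathsf F$ is onto, and its least singular value is at least $8/n^2$.

Let $\mathsf F_1$ be the restriction of $\mathsf F$ to $(\ker\mathsf F)^\perp$. The matrix $\mathsf H$ vanishes on $\ker\mathsf F\times\{0\}$. On the orthogonal complement it has the inverse
$$\begin{pmatrix}-\mathsf F_1^{-1}\mathsf C\mathsf F_1^{-\mathsf T}&\mathsf F_1^{-1}\\ \mathsf F_1^{-\mathsf T}&0\end{pmatrix},$$
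whose norm is at most $n^4/4$. It stays invertible there as $\mathsf C$ is scaled to zero. So $\mathsf H$ has $(n-1)^2$ eigenvalues of each sign, all of modulus at least $4/n^4$.

The matrix of $\lambda^*b$ has norm at most $16$. Thus, for $t=0$, the eigenvalue $\lambda^*$ occupies exactly the indices $(n-1)^2+1,\dots,n^2$, and all other eigenvalues differ from it by at least $\lambda^*/(4n^4)$.

The eigenspace has dimension $2n-1$. It consists of the functions $u$ that vanish at the corners and take the values
$$u_{ij}=(-1)^{i+j}(\xi+x_i+y_j),\qquad \xi\in\mathbb R,\quad\sum_ix_i=\sum_jy_j=0,$$
at the centres. All row and column sums of $G$ vanish, so
$$\lambda^*b(u,u)=4\big(n^2\xi^2+n|x|^2+n|y|^2\big),\qquad a_1(u,u)=4\sum_{i,j}G_{ij}u_{ij}^2=8\,x^{\mathsf T}Gy .$$
The $m$ largest singular values of $G$ are $2s_j$. Hence the $m$ largest eigenvalues of $a_1$ relative to $\lambda^*b$ on this space are $2s_j/n=s_j/m$.

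By the inverse inequality, the operator of $ta_1$ on $(V_L,b)$ has norm at most $Ct\lambda^*$. Write $A_L$ in blocks with respect to the eigenspace and its orthogonal complement. For $t\le cn^{-4}$, the spectra of the two diagonal blocks are separated by at least $\lambda^*/(8n^4)$.

Deleting the off-diagonal blocks changes each ordered eigenvalue by at most their squared norm divided by this separation [22]. This gives the first estimate in (13). The second follows from $k\ge n^2/2$ and the bound $\lambda_k\ge ck$ on the unit square.

Finally, choose $t=c\varepsilon n^{-5}$. By (13), a value of $\lambda_{k,L}$ with relative error $c\varepsilon t/m$ determines $s_j$ to within $\varepsilon$. The instance is built in $O(m^2)$ operations, and $N,k=O(m^2)$. ∎

**Remark 2.** For the least singular value of a dense matrix, with polylogarithmic dependence on $1/\varepsilon$, we know of no algorithm with an exponent below that of matrix multiplication. Unless there is one, the planar exponent in Theorem 1 cannot be lowered below half the exponent of matrix multiplication. In particular, a nearly linear eigensolver for all indices would solve this dense problem in nearly quadratic time. The hard instances have $k$ proportional to $N$, so the statement concerns bounds that are valid for all $k$.

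## 7 Conclusion

Local positive definite solves reduce an elliptic eigenvalue problem on any bisection mesh to a sparse pencil whose order is governed by Weyl's law. In exact arithmetic, an eigenpair whose eigenvalue is resolved up to a fixed factor then costs $\widetilde O(N+(k+N_0)^{\omega(1-1/d)})$, whatever the spectral gaps and the jumps between initial elements. In the plane, a reduction from dense singular values shows that the exponent is conditionally optimal. We have not proved a matching lower bound for $d\ge3$, and we have not analyzed rounding errors.
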